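# The Degree of Krasovskii Control Barrier Certificates for Long Delays: Logarithmic Lower Bounds and an Exact Rate for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust Krasovskii control barrier certificate (RK-CBC) proves the safety of a discrete-time system with state delay $h$ through one function of the last $h+1$ states. We ask how the least degree $d(h)$ of a polynomial RK-CBC, of any structure, depends on the delay. Our main result concerns linear closed loops with bounded disturbances, a nonzero delay matrix, and bounded symmetric convex initial and safe sets. If the loop is strongly delay-independent stable and safe with a uniform margin, then
$$d(h)=(1+o(1))\,\frac{\ln h}{\operatorname{arccosh}(1/\rho)},$$
where $\rho$ is an explicit reachability bound that does not involve $h$. For polynomial closed loops, $d(h)=\Omega(\ln h)$ whenever the initial set is a neighborhood of the equilibrium and the delayed state can steer the system into the unsafe set. This order is attained if the geometrically weighted quadratic certificate exists for one delay. When noisy data leave the delay matrix uncertain and the state set is bounded, a logarithmic lower bound holds for every controller that keeps the state in that set. Finally, we give a seven-dimensional polynomial closed loop that is safe and deadbeat for every delay, yet requires degree at least $h$.

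## I. Introduction

State delays arise from transport, memory, and communication, and they often span many sampling periods. Long delays need not endanger safety, since many systems are safe for every delay. They may nevertheless make safety harder to certify, because the certificate depends on an ever longer state history.

Barrier certificates [2] were extended to time-delay systems through Razumikhin and Krasovskii constructions in [3], and developed further in [4], [5]. Akbarzadeh, Ashoori, Nejati, and Lavaei [1] recently introduced RK-CBC for uncertain discrete-time polynomial systems. Their quadratic certificate leads to a data-driven sum-of-squares (SOS) program whose size does not depend on $h$. They note that its conditions tighten as $h$ grows, and that full block matrices may be less conservative. A companion work [6] allows higher degrees in a stochastic setting. These conditions are sufficient only, which raises the following question: *if a system is safe for every delay, does some fixed degree certify it for every delay, and if not, how fast must the degree grow?*

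Degree bounds have mainly been studied for stability without delays. Converse SOS Lyapunov functions are constructed in [7], unbounded degree for switched systems is shown in [8], and exponential lower bounds in the Lipschitz-to-decay ratio are proved in [9]. The phenomenon studied here is different, since it occurs for stable linear systems, which have a quadratic Lyapunov function at each delay. To the best of our knowledge, no lower bound on the degree of a barrier certificate in terms of the delay was previously known.

**Original contributions.**

1. For linear closed loops satisfying the stability, symmetry, and margin conditions of Assumption 1, we determine $d(h)$ asymptotically, including the constant (Theorem 4). Without disturbances, the same rate holds for arbitrary polynomials separating the initial histories from those that become unsafe (Theorem 5).
2. For polynomial closed loops whose initial set is a neighborhood of the origin and whose unsafe set is delay-accessible, we give an explicit delay beyond which no certificate of a prescribed degree exists (Theorem 1). If the quadratic form of [1] certifies such a loop at one delay, then $d(h)=\Theta(\ln h)$ (Corollary 1).
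3. For a bounded state set, a positive disturbance bound, and a ball of possible delay matrices, we bound the degree of a common certificate from below for all controllers that keep the state in that set (Theorem 2).
4. We show that safety and deadbeat stability do not ensure logarithmic degree for nonlinear systems (Theorem 3).

Several tools are borrowed. Lemma 1 adapts the symmetrization and Markov-inequality argument of Nisan and Szegedy [10] (see also [11]). Theorem 3 rests on the parity bound of Minsky and Papert [12]. Proposition 1 combines the passage from Razumikhin to Krasovskii functions (*e.g.,* [13]) with the approximation of a maximum by a power sum (*e.g.,* [14]). Summing a function along trajectories, as in Theorem 4, is the classical converse Lyapunov construction.

## II. System Description

### A. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and induced norms, $\oplus$ for Minkowski sums, and $H=h+1$. Degrees are total degrees. The Chebyshev polynomial $T_d$ satisfies $T_d(m)=\cosh(d\operatorname{arccosh}m)$ for $m\ge1$. We use two classical inequalities for a real univariate polynomial $q$ of degree at most $d$ [15].

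- *Markov:* if $|q|\le M$ on $[-1,1]$, then $|q'|\le d^2M$ there. Equivalently, $0\le q\le M$ on $[0,1]$ implies $|q'|\le d^2M$ on $[0,1]$.
- *Chebyshev:* if $|q|\le M$ on $[-1,1]$ and $m\ge1$, then $|q|\le MT_d(m)$ on $[-m,m]$.

### B. Time-Delayed Polynomial Systems and Their Certificates

Following [1], we consider the plant
$$x(k+1)=A_1\mathcal M(x(k))+A_2\mathcal M(x(k-h))+B\mathcal G(x(k),x(k-h))u(k)+w(k).\tag{1}$$
Here $h\ge1$, the entries of $\mathcal M$ and $\mathcal G$ are monomials, $\mathcal M(0)=0$, and $w(k)\in\mathcal W=\{w\in\mathbb R^n:\|w\|^2\le\delta\}$ with $\delta\ge0$. The state set $\mathcal X\subseteq\mathbb R^n$ contains nonempty disjoint initial and unsafe sets $\mathcal X_a$ and $\mathcal X_b$.

The history $\mathbf x(k)=(x(k),\dots,x(k-h))$ is abbreviated as $\mathbf x=(x,x_1,\dots,x_h)$, with successor $\mathbf x^+=(x^+,x,\dots,x_{h-1})$. A trajectory is *admissible* if $\mathbf x(0)\in\mathcal X_a^{h+1}$ and all disturbances lie in $\mathcal W$. A polynomial feedback $u(x,x_h)$ vanishing at the origin gives a polynomial closed loop
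$$x^+=f(x,x_h)+w,\qquad f(0,0)=0.\tag{2}$$

**Definition 1 (RK-CBC [1]).** A function $\mathcal B:\mathbb R^{nH}\to[0,\infty)$ is an RK-CBC under a given controller if there are $\beta>\eta>0$, $\gamma>0$, and $\lambda\in(0,1)$ such that
$$\mathcal B\le\eta\quad\text{on }\mathcal X_a^{h+1},\tag{3a}$$
$$\mathcal B\ge\beta\quad\text{on }\mathcal X_b\times(\mathcal X\setminus\mathcal X_b)^h,\tag{3b}$$
$$\mathcal B(\mathbf x^+)\le\lambda\mathcal B(\mathbf x)+\gamma\|w\|^2\quad\text{for all }\mathbf x\in\mathcal X^{h+1},\ w\in\mathcal W,\tag{3c}$$
$$\gamma\delta\le(1-\lambda)\beta.\tag{3d}$$

Along an admissible trajectory that stays in $\mathcal X$, these conditions keep $\mathcal B$ below $\beta$, so the trajectory avoids $\mathcal X_b$. The certificate sought in [1] has the form
$$\mathcal B(\mathbf x)=x^\top Px+\kappa\sum_{i=1}^h\lambda^ix_i^\top Px_i,\qquad P\succ0,\quad\kappa\in(0,1).\tag{4}$$

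**Definition 2 (Certificate Degree).** Fix $f$, $\delta$, and the three sets. Then $d(h)$ is the least degree of a polynomial RK-CBC for (2) with delay $h$, and $d(h)=\infty$ if there is none. The coefficients and all constants in (3) may depend on $h$.

## III. Degree Bounds for Polynomial Systems

### A. A Lower Bound for a Fixed Feedback

A long history has room for many copies of a short pattern. A low-degree polynomial that is bounded when all copies vary together must be almost insensitive to one of them. The next two lemmas make this precise.

**Lemma 1 (Total Sensitivity).** Let $F$ be a polynomial of degree at most $d$ on $\mathbb R^N$. Let $t^0$ minimize $F$ on $[-1,1]^N$, and let $M$ be the difference between its maximum and minimum there. Write $t^{i,s}$ for $t^0$ with coordinate $i$ replaced by $s$. Then, for $m\ge1$ and $|s|\le m$,
$$\sum_i\big(F(t^{i,s})-F(t^0)\big)\le d^2\,T_d(m)\,M.$$

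*Proof.* First let $|s|\le1$. Replace each coordinate of $t^0$ by $s$ independently with probability $p$, and let $q(p)$ be the expectation of $F-F(t^0)$. Each monomial involves at most $d$ coordinates, so $q$ is a polynomial of degree at most $d$. Moreover, $0\le q\le M$ on $[0,1]$, and $q'(0)$ is the sum in the statement. By Markov's inequality and the minimality of $t^0$, this sum lies in $[0,d^2M]$. It is a polynomial in $s$ of degree at most $d$, so Chebyshev's inequality completes the proof. ∎

A *burst* is a sequence $v_0,\dots,v_{L-1}\in\mathbb R^n$ with $L\le h$. Put $N=\lfloor h/L\rfloor$. For $0\le i<N$, let $\mathbf v_i$ be the initial history with $x(iL+l-h)=v_l$ for $0\le l<L$ and all other entries zero. These histories have disjoint supports, and each has $x(0)=0$.

**Lemma 2 (Value of a Single Burst).** Suppose that $tv_l\in\mathcal X_a$ for all $l$ and $|t|\le1$. Every polynomial RK-CBC for (2) of degree at most $d$ satisfies
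$$\mathcal B(t\mathbf v_0)\le d^2\eta/N,\qquad|t|\le1.$$

*Proof.* Condition (3c) gives $\mathcal B(0)\le\lambda\mathcal B(0)$, so $\mathcal B(0)=0$. Apply Lemma 1 to $F=\mathcal B(\sum_it_i\mathbf v_i)$ with $t^0=0$, $m=1$, and $M\le\eta$. This gives $\sum_i\mathcal B(t\mathbf v_i)\le d^2\eta$.

While the current and delayed states are zero, the undisturbed dynamics only shift the history. Thus $t\mathbf v_i$ becomes $t\mathbf v_0$ after $iL$ steps, and (3c) yields $\mathcal B(t\mathbf v_0)\le\mathcal B(t\mathbf v_i)$ for every $i$. ∎

**Definition 3 (Delay Accessibility).** The set $\mathcal X_b$ is *delay-accessible* if there are $\bar v_0,\dots,\bar v_{L-1}\in\mathbb R^n$, of any size, for which the solution of
$$y(l+1)=f(y(l),\bar v_l),\qquad y(0)=0,$$
satisfies $y(l)\in\mathcal X\setminus\mathcal X_b$ for $l<L$ and $y(L)\in\mathcal X_b$.

For example, this holds with $L=1$ if $f(0,\cdot)\not\equiv0$ and $\mathcal X_b$ contains the boundary of a bounded neighborhood of $0\in\mathcal X_a$, because a nonconstant polynomial curve is unbounded.

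**Theorem 1 (Logarithmic Lower Bound).** Let $0\in\operatorname{int}\mathcal X_a$, and let $\mathcal X_b$ be delay-accessible. Put $v_l=\bar v_l/m$, and let $y_t$ solve the recursion of Definition 3 with inputs $tv_l$. Choose $m>1$ so large that $tv_l\in\mathcal X_a$ and $y_t(l)\in\mathcal X$ for $|t|\le1$ and $l<L$. Let $\nu$ be the largest degree in $t$ of $y_t(1),\dots,y_t(L)$. If $h\ge L$ and a polynomial RK-CBC of degree at most $d$ exists, then
$$\lfloor h/L\rfloor<d^2\,T_{\nu d}(m).\tag{5}$$
In particular, $d(h)=\Omega(\ln h)$.

*Proof.* After $L$ undisturbed steps, $t\mathbf v_0$ becomes $(y_t(L),\dots,y_t(1),0,\dots,0)$. The value $q(t)$ of $\mathcal B$ at this history is a polynomial of degree at most $\nu d$. By (3c) and Lemma 2, $0\le q\le d^2\eta/N$ on $[-1,1]$. By (3b), $q(m)\ge\beta>\eta$. Chebyshev's inequality now gives (5). ∎

### B. A Lower Bound for All Controllers Under Noisy Data

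A feedback can escape Theorem 1 by cancelling the delayed term exactly. Noisy data generally prevent this. Suppose that $\mathcal X$ is bounded, that the data were recorded in $\mathcal X$, and that the actual disturbances satisfied $\|w(k)\|\le\sqrt\delta-\varsigma$ for some $\varsigma>0$. Then all models
$$(A_1,\ A_2+\Delta,\ B),\qquad\|\Delta\|\le\tau,\tag{6}$$
with $\tau=\varsigma/\sup_{\mathcal X}\|\mathcal M\|$ explain the data with disturbances in $\mathcal W$. A data-driven certificate in the sense of [1] must be valid for all of them.

**Theorem 2 (Controller-Independent Bound).** Let $\mathcal X$ be bounded, let $\delta,\tau>0$, and let $a\in\mathcal X_a$ satisfy $\tau_a:=\tau\|\mathcal M(a)\|>0$. Fix $R>\max\{\operatorname{diam}\mathcal X,\sqrt\delta,\tau_a\}$. Suppose that one polynomial $\mathcal B$ of degree at most $d$, one set of constants, and one controller satisfy Definition 1 for all models (6). The controller may be any function of the history, provided that the undisturbed trajectory of (1) from $(a,\dots,a)$ stays in $\mathcal X$. Then
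$$h+1<T_d\big(R/\sqrt\delta\big)\,\ln T_d(R/\tau_a).\tag{7}$$

*Proof.* Along that trajectory, $\mathcal B(\mathbf x(k))\le\lambda^k\eta$ and $x(k)\notin\mathcal X_b$. Fix $x_b\in\mathcal X_b$, and set
$$b_k(y)=\mathcal B(y,x(k),\dots,x(k-h+1)).$$
Then $b_k(x_b)\ge\beta$. On the ball of radius $\sqrt\delta$ about $x(k+1)$, conditions (3c) and (3d) give $0\le b_k\le\lambda^{k+1}\eta+(1-\lambda)\beta$. Apply Chebyshev's inequality on the line through $x(k+1)$ and $x_b$, and let $k\to\infty$. This yields
$$1\le(1-\lambda)\,T_d\big(R/\sqrt\delta\big).$$

At time $k=h$, the delayed state is $a$. The undisturbed successors under the models (6) therefore fill the ball of radius $\tau_a$ about $x(h+1)$, and $0\le b_h\le\lambda^{h+1}\eta$ on this ball. Chebyshev's inequality gives $\beta\le\lambda^{h+1}\eta\,T_d(R/\tau_a)$. Hence
$$(h+1)(1-\lambda)\le(h+1)\ln(1/\lambda)<\ln T_d(R/\tau_a).$$
Combining the two bounds proves (7). ∎

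**Remark 1.** For fixed $\tau$, inequality (7) forces $d=\Omega(\ln h)$, even if the true plant has $A_2=0$. For fixed $d$, it forces $\tau$ to be exponentially small in $h$. The theorem concerns certificates satisfying (3) for every model in (6). It does not exclude absorbing the model error into a larger disturbance bound.

### C. When the Logarithmic Order Is Attained

**Proposition 1 (Power Certificates).** Let $V\ge0$ be a polynomial, let $\phi_1,\phi_2,\phi_3>0$ sum to one, and let $\sigma>0$ and $\theta\in(0,1)$ satisfy $\sigma\delta\le\theta$. Suppose that $V\le\theta$ on $\mathcal X_a$, that $V\ge1$ on $\mathcal X_b$, and that
$$V(x^+)\le\phi_1V(x)+\phi_2V(x_h)+\phi_3\sigma\|w\|^2\quad\text{on }\mathcal X^2\times\mathcal W.\tag{8}$$
Then, for every $h$ and every integer $p\ge1$ with $H\theta^p<1$,
$$\mathcal B=V(x)^p+\kappa\sum_{i=1}^h\lambda^iV(x_i)^p,\qquad\kappa=\frac{\phi_2}{\phi_1+\phi_2},\quad\lambda=1-\frac{\phi_3}H,$$
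is an RK-CBC common to all closed loops satisfying (8).

*Proof.* Take $\beta=1$, $\eta=H\theta^p$, and $\gamma=\phi_3\sigma\theta^{p-1}$. Conditions (3a) and (3b) are immediate, and $\gamma\delta\le\phi_3\theta^p<1-\lambda$. As in [1], the delayed terms telescope:
$$\mathcal B(\mathbf x^+)-\lambda\mathcal B(\mathbf x)=V(x^+)^p-\lambda(1-\kappa)V(x)^p-\kappa\lambda^HV(x_h)^p.\tag{9}$$
By (8) and convexity, $V(x^+)^p\le\phi_1V(x)^p+\phi_2V(x_h)^p+\gamma\|w\|^2$. Since $\lambda\ge\lambda^H\ge\phi_1+\phi_2$, condition (3c) follows. ∎

**Corollary 1 (Exact Order).** Under the hypotheses of Theorem 1, suppose that (2) has an RK-CBC of the form (4) for one delay $h_0$. Then $d(h)$ is finite for every $h$, and $d(h)=\Theta(\ln h)$.

*Proof.* Using the constants of the given certificate, set $V=x^\top Px/\beta$, $\phi_1=\lambda(1-\kappa)$, and $\phi_2=\kappa\lambda^{h_0+1}$. Then $\phi_3=1-\phi_1-\phi_2>1-\lambda$. Identity (9) with $p=1$ gives (8) with $\sigma=\gamma/(\beta\phi_3)$, and $\theta=\max\{\eta/\beta,\sigma\delta\}<1$. Condition (3a) gives $V\le\theta$ on $\mathcal X_a$, and (3b) at $(x,0,\dots,0)$ gives $V\ge1$ on $\mathcal X_b$. Apply Proposition 1 and Theorem 1. ∎

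**Remark 2.** An unstructured polynomial of degree $\Theta(\ln h)$ in $nH$ variables has $h^{\Theta(\ln h)}$ coefficients. Proposition 1 avoids such a search, because $V$ is found without reference to $h$ and the degree is raised afterwards.

Some hypothesis beyond safety and stability is needed for a logarithmic upper bound. Let $g(b,z)=b(1+z-b)$, and let a bar denote the value at time $k-h$. Consider the following instance of (2), with $\delta=0$ and state $(\xi_1,\xi_2,\xi_3,z_1,z_2,e,o)$:
$$\begin{aligned}&\xi_1^+=0,\qquad\xi_2^+=\bar\xi_1,\qquad\xi_3^+=\bar\xi_2,\qquad z_1^+=g(\bar\xi_1,z_1),\qquad z_2^+=g(\bar\xi_3,z_2),\\&e^+=(1-\bar\xi_2^{\,2})\,\bar z_1,\qquad o^+=(1-\bar\xi_3^{\,2})\,g(\bar\xi_3,z_2)-\bar e.\end{aligned}\tag{10}$$
This system computes the parity of a stored word, discards the intermediate values, and later checks the result.

**Theorem 3 (A System Requiring Linear Degree).** Let $\mathcal X=\mathbb R^7$, $\mathcal X_a=[-1,1]\times[-0.1,0.1]^6$, and $\mathcal X_b=\{|o|\ge1/2\}$. For every $h$, all trajectories of (10) vanish for $k>3H$, and admissible ones satisfy $|o(k)|\le0.3$. Nevertheless,
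$$h\le d(h)=O(h\ln H).$$

*Proof.* From any history, $\xi_1$ vanishes for $k>0$, the pair $(\xi_2,z_1)$ for $k>H$, the pair $(\xi_3,e)$ for $k>2H$, and the pair $(z_2,o)$ for $k>3H$.

Put $b_l=\xi_1(l-H)$ for $1\le l\le H$. Then
$$\xi_2(l)=\xi_3(H+l)=b_l,\qquad z_1(l)=g(b_l,z_1(l-1)),\qquad e(H+l)=(1-b_l^2)z_1(l).$$
The sequence $z_2(2H+l)$ obeys the same recursion as $z_1(l)$, so
$$o(2H+l)=(1-b_l^2)\,b_l\cdots b_1\,\big(z_2(2H)-z_1(0)\big).$$
On an admissible trajectory, $|\xi_3(k)|,|e(k)|\le0.1$ for $k\le H$. By induction, $|z_2(k)|\le0.2$ and $|o(k)|\le0.3$ for $k\le2H$. The last display gives $|o(k)|\le0.3$ for $2H<k\le3H$.

For the upper bound, note that $o(k)$ is a polynomial of degree at most $k+3$ in the initial history. Put $\lambda=2^{-1/(3H)}$. Then $\sum_{k=0}^{3H}\lambda^{-k}(2o(k))^{2p}$ is an RK-CBC with $\beta=1$ as soon as $\eta=2(3H+1)(0.6)^{2p}<1$. This holds with $p=O(\ln H)$.

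For the lower bound, take $s\in\{-1,1\}^h$ and write $\pi(s)=s_1\cdots s_h$. Start with $(b_1,\dots,b_H)=(s,1/2)$ and all other initial values zero. Since $1+g(b,z)=b(1+z)$ for $b=\pm1$, the only nonzero entries of $\mathbf x(2H)$ are the $\xi_3$-entries $(s,1/2)$ and
$$e(2H)=\tfrac38\big(\pi(s)-\tfrac12\big).$$
Let $\mathbf z(s)$ be this history with $e(2H)$ replaced by $3/16$. It is an affine function of $s$.

If $\pi(s)=1$, then $\mathbf z(s)$ lies on an admissible trajectory, so $\mathcal B(\mathbf z(s))\le\eta$. If $\pi(s)=-1$, the trajectory from $\mathbf z(s)$ has $o=0$ for $h$ steps and then $o=-3/4$, so $\mathcal B(\mathbf z(s))\ge\beta$. Hence $\sum_s\pi(s)\mathcal B(\mathbf z(s))<0$. This sum vanishes when $\deg\mathcal B<h$, because every monomial then omits some $s_i$. ∎

## IV. The Exact Rate for Linear Systems

We now consider linear closed loops and, reusing the symbols $A_1,A_2$, write
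$$x^+=A_1x+A_2x_h+w.\tag{11}$$

**Assumption 1.**

1. $A_2\ne0$, and $A_1+zA_2$ has spectral radius below one for every complex $|z|=1$ (strong delay-independent stability).
2. $\mathcal X_a$ is compact, convex, and symmetric about the origin, with nonempty interior. For some norm $|\cdot|_b$, we have $\mathcal X\supseteq\{|x|_b\le1\}$ and $\mathcal X_b=\{x\in\mathcal X:|x|_b\ge1\}$.
3. There is $\hat\rho<1$ such that, for all sufficiently large $h$, every admissible trajectory satisfies $|x(k)|_b\le\hat\rho$ for all $k\ge0$.

Define matrices $G_{ij}$ for $i,j\ge0$ by $(A_1+zA_2)^q=\sum_{i+j=q}G_{ij}z^j$. Compactness of the unit circle and Cauchy's formula give $\|G_{ij}\|\le C\alpha^{i+j}$ for some $\alpha\in(0,1)$. Here and below, $C$ denotes constants independent of the delay and the degree. Set
$$\mathcal K_j=\bigoplus_{i\ge0}\Big(G_{ij}A_2\mathcal X_a\oplus\bigoplus_{l=0}^jG_{il}\mathcal W\Big),\qquad\rho=\sup_{j\ge0}\ \max_{x\in\mathcal K_j}|x|_b.\tag{12}$$
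The next lemma shows that $\mathcal K_j$ describes the states reachable well inside the $j$-th delay interval. Write $\Gamma(k)=\sum_{i+lH=k}G_{il}$, which is zero for $k<0$.

**Lemma 3 (Localization).** Let $k=jH+r$ with $j\ge0$ and $0\le r\le h$. Suppose that all initial states and disturbances have norm at most $M$.

(a) $\|\Gamma(k)\|\le C\alpha^{j+r}$. If $w\equiv0$, then $\|x(k)\|\le CM\alpha^j$.

(b) If $1\le L\le r$, then $\|x(k)-\hat x(k)\|\le CM\alpha^L$, where
$$\hat x(k)=\sum_{i=0}^{L-1}\Big(G_{ij}A_2\,x(r-1-i-h)+\sum_{l=0}^jG_{il}\,w(k-1-i-lH)\Big).$$

The constant $C$ depends only on $A_1$ and $A_2$.

*Proof.* We have $\Gamma(0)=I$. The identity $G_{ij}=A_1G_{i-1,j}+A_2G_{i,j-1}$ for $i+j\ge1$ gives $\Gamma(k+1)=A_1\Gamma(k)+A_2\Gamma(k-h)$. By variation of constants,
$$x(k)=\Gamma(k)x(0)+\sum_{q=0}^{h-1}\Gamma(k-1-q)A_2x(q-h)+\sum_{q=0}^{k-1}\Gamma(k-1-q)w(q).\tag{13}$$

The first bound in (a) follows from $\Gamma(k)=\sum_{l=0}^jG_{r+lH,j-l}$. The second follows because $k-h,\dots,k$ have distinct remainders modulo $H$ and quotients at least $j-1$.

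For (b), expand each $\Gamma$ in (13). Each $G_{il}$ occurs at most once in each of the three parts, so the terms with $i\ge L$ contribute at most $CM\alpha^L$. A matrix $G_{il}$ with $i<L\le r$ does not occur in the first part. It occurs in the second exactly when $l=j$, and in the third exactly when $l\le j$. These terms form $\hat x(k)$. ∎

We record two consequences.

**(P1)** On an admissible trajectory, $\hat x(k)\in\mathcal K_j$. Hence $|x(k)|_b\le\rho+C\alpha^L$ whenever $r\ge L$.

**(P2)** Given $\epsilon>0$, choose a point of some $\mathcal K_j$ with $|x|_b>\rho-\epsilon/2$, and truncate its series to $i<L$. For $k=jH+L$, the variables appearing in $\hat x(k)$ are distinct and can be chosen freely. Thus, for every sufficiently large $L$ and every $h\ge L$, there is an admissible trajectory with $|\hat x(k)|_b\ge\rho-\epsilon$ and $|x(k)|_b\ge\rho-\epsilon$. It starts from a burst $\mathbf v_0$ of length $L$ and uses at most $(j+1)L$ nonzero disturbances.

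By (P2) and the inclusion $A_2\mathcal X_a\subseteq\mathcal K_0$, we have $0<\rho\le\hat\rho<1$. We can now state the main result.

**Theorem 4 (Exact Degree Rate).** Under Assumption 1, for any $\delta\ge0$,
$$\lim_{h\to\infty}\frac{d(h)}{\ln h}=\frac1{\operatorname{arccosh}(1/\rho)}.$$

*Proof.* Throughout, $h$ is sufficiently large and constants may depend on $\epsilon$. Steps 1 and 2 give the lower bound for an arbitrary polynomial RK-CBC of degree $d$. Steps 3–5 give the matching construction.

*Step 1: the disturbance gain is small.* Choose $v\in\mathcal X_a$ with $A_2v\ne0$, and put $m_0=1/|A_2v|_b>1$. The history with $x(-1)=tv$ and all other entries zero becomes $(tA_2v,0,\dots,0)$ after $h$ undisturbed steps. The value of $\mathcal B$ there lies in $[0,\lambda^h\eta]$ for $|t|\le1$, and is at least $\beta$ for $t=m_0$. Chebyshev's inequality gives $\lambda^{-h}\le T_d(m_0)$. By (3d),
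$$\gamma\delta\le(1-\lambda)\beta\le\beta\,d\operatorname{arccosh}(m_0)/h.\tag{14}$$

*Step 2: the lower bound.* Fix $\epsilon\in(0,\rho)$, and take $j$, $L$, and a trajectory as in (P2). Let $k_*$ be the first time in $[0,jH+L]$ at which $|x(k)|_b$ attains its maximum $\rho_*$ over that interval. Then $\rho-\epsilon\le\rho_*<1$.

Replace by zero all initial entries $x(k)$ with $k_*-h\le k<0$. Such an entry first affects $x(k+h+1)$, so $x(0),\dots,x(k_*)$ are unchanged. The initial history is still a burst, and now
$$\mathbf x(k_*)/\rho_*\in\mathcal X_b\times(\mathcal X\setminus\mathcal X_b)^h.$$
For $|t|\le1$, the trajectory scaled by $t$ is admissible and hence stays in $\mathcal X$. By (3c), Lemma 2, and (14),
$$0\le\mathcal B(t\mathbf x(k_*))\le\frac{d^2\eta}{\lfloor h/L\rfloor}+(j+1)L\gamma\delta\le\frac{Cd^2\beta}h.$$
Chebyshev's inequality at $t=1/\rho_*$ gives
$$h\le Cd^2\,T_d\big(1/(\rho-\epsilon)\big).\tag{15}$$
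Taking logarithms, letting $h\to\infty$, and then letting $\epsilon\to0$ proves the lower bound.

*Step 3: a univariate inequality.* Fix $\epsilon>0$ with $\hat\rho+2\epsilon<1$, and put $\bar\rho=\rho+\epsilon$. For even $D\ge2$ and $s\ge0$, define
$$\varphi(y)=2+T_D(y/\bar\rho),\qquad Q_s(y)=\varphi(y+s)+\varphi(y-s),\qquad\Psi_s(y)=y^2Q_s(y).$$
The polynomial $\varphi$ is even, takes values in $[1,3]$ on $[-\bar\rho,\bar\rho]$, and increases on $[\bar\rho,\infty)$. Hence $\varphi(y)\le3\varphi(y')$ whenever $|y|\le|y'|$.

Moreover, $|\varphi'|\le(D^2/\bar\rho)\varphi$ on $\mathbb R$. On $[-\bar\rho,\bar\rho]$, this follows from Markov's inequality. Outside, it follows from $T_D'(\cosh u)=D\sinh(Du)/\sinh u\le D^2\cosh(Du)$.

Let $y\in\mathbb R$, $|\omega|\le1$, and $s,g\ge0$ with $s+g\le\rho$. Both numbers $y+g\omega\pm s$ have modulus at most $|y|+s+g$, and $\varphi(|y|+s+g)\le Q_{s+g}(y)$. They also lie within $2g$ of $y\pm(s+g)$, respectively. The two properties of $\varphi$ therefore give
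$$Q_s(y+g\omega)\le\mu(g)Q_{s+g}(y),\qquad\mu(g)=\min\{6,\ e^{2D^2g/\bar\rho}\}.$$
By the Cauchy–Schwarz inequality, $(y+g\omega)^2\le(1+g)(y^2+g\omega^2)$. Treating $|y|\le\epsilon$ and $|y|>\epsilon$ separately gives
$$\omega^2Q_{s+g}(y)\le6\omega^2+\epsilon^{-2}\Psi_{s+g}(y).$$
With $\chi(g)=\mu(g)(1+g)(1+g/\epsilon^2)$, these three estimates yield
$$\Psi_s(y+g\omega)\le\chi(g)\big(\Psi_{s+g}(y)+6g\omega^2\big).\tag{16}$$

*Step 4: the certificate.* Choose a finite set $\mathcal C$ of nonzero vectors such that $(1-\epsilon)|x|_b\le\max_{c\in\mathcal C}|c^\top x|\le|x|_b$ for all $x$. For each $c\in\mathcal C$, suppressed from the notation, let $y_k(\mathbf x)$ be the value of $c^\top x(k)$ on the undisturbed trajectory from $\mathbf x$. It is linear in $\mathbf x$. Put
$$g_k=\sqrt\delta\,\|\Gamma(k)^\top c\|,\qquad s_k=\sum_{l<k}g_l,\qquad\Lambda_k=\prod_{l<k}\chi(g_l).$$
By (12), $s_k\le\sqrt\delta\sum_{i,l}\|G_{il}^\top c\|\le\rho$. By Lemma 3(a), $\sum_kg_k$ and $\sum_kg_k^{1/4}$ are bounded independently of $h$. Since $\ln6<2$ and $\min\{1,u\}\le u^{1/4}$,
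$$\ln\Lambda_k\le\sum_l\Big(2(D^2g_l/\bar\rho)^{1/4}+(1+\epsilon^{-2})g_l\Big)\le C\sqrt D.\tag{17}$$

Set $\lambda=\alpha^{1/(2H)}$. Then $1-\lambda\ge(1-\sqrt\alpha)/H$, and $\lambda^{-k}\le\alpha^{-(j+1)/2}$ for $k=jH+r$. Define
$$\mathcal B(\mathbf x)=\sum_{c\in\mathcal C}\sum_{k\ge0}\lambda^{-k}\Lambda_k\,\Psi_{s_k}\big(y_k(\mathbf x)\big).\tag{18}$$
Each term contains the factor $y_k^2$, and the coefficients of $y_k$ are $O(\alpha^j)$ by Lemma 3(a). The series thus converges coefficientwise to a nonnegative polynomial of degree at most $D+2$.

By (13), $y_k(\mathbf x^+)=y_{k+1}(\mathbf x)+c^\top\Gamma(k)w$. If $\delta>0$, write the last term as $g_k\omega_k$ with $\omega_k^2\le\|w\|^2/\delta$. Applying (16) termwise and shifting the index proves (3c) on all of $\mathbb R^{nH}$, with
$$\gamma\delta=6\sum_c\sum_k\lambda^{-k}\Lambda_{k+1}g_k\le e^{C\sqrt D}.\tag{19}$$
The last bound uses (17) and Lemma 3(a). If $\delta=0$, all $g_k$ vanish and (3c) holds with any $\gamma>0$.

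*Step 5: the levels.* If $|x|_b\ge1$, then $|c^\top x|\ge1-\epsilon$ for some $c$. The term $k=0$ in (18) gives
$$\mathcal B(\mathbf x)\ge\beta:=(1-\epsilon)^2\,T_D\big((1-\epsilon)/\bar\rho\big).$$

Let $a_k$ be the maximum of $|y_k|$ on $\mathcal X_a^{h+1}$, so that $a_k\le C\alpha^j$. By (13) and symmetry, $a_k+s_k$ is the maximum of $c^\top x(k)$ over admissible trajectories. In particular, $a_k+s_k\le\hat\rho$.

For a sufficiently large constant $L$, we have $a_k+s_k\le\bar\rho$ whenever $r\ge L$, by (P1). The same holds whenever $j\ge L$, since then $a_k\le\epsilon$. At all these indices, $\Psi_{s_k}(y_k)\le6a_k^2$ on $\mathcal X_a^{h+1}$. At the remaining indices, of which there are at most $L^2$, we have $\Psi_{s_k}(y_k)\le2a_k^2\varphi(\hat\rho+\epsilon)$. Since $\lambda^{-k}a_k^2\le C\alpha^{3j/2}$, condition (3a) holds with
$$\eta=e^{C\sqrt D}\Big(H+T_D\big((\hat\rho+\epsilon)/\bar\rho\big)\Big).$$

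Let $D$ be the least even integer with $D\operatorname{arccosh}((1-\epsilon)/\bar\rho)\ge(1+\epsilon)\ln H$. Then $\beta\ge\frac12(1-\epsilon)^2H^{1+\epsilon}$ and $e^{C\sqrt D}=H^{o(1)}$. Because $\hat\rho+\epsilon<1-\epsilon$, the ratio $T_D((\hat\rho+\epsilon)/\bar\rho)/\beta$ decays exponentially in $D$. Hence $\eta/\beta\to0$. By (19), also $\gamma\delta/((1-\lambda)\beta)\to0$.

Thus (18) is an RK-CBC for all large $h$, and
$$\limsup_{h\to\infty}\frac{d(h)}{\ln h}\le\frac{1+\epsilon}{\operatorname{arccosh}\big((1-\epsilon)/(\rho+\epsilon)\big)}.$$
Letting $\epsilon\to0$ concludes the proof. ∎

**Remark 3.** The rate is governed by $\rho$, which can be smaller than the true peak of $|x(k)|_b$. Peaks that occur at only a bounded number of times do not affect it. The lower-order terms of the certificate, however, do matter. For homogeneous $\mathcal B$, the factor $T_d(1/(\rho-\epsilon))$ in (15) improves to $(\rho-\epsilon)^{-d}$. Homogeneous certificates therefore need degree at least $(1-o(1))\ln h/\ln(1/\rho)$, a strictly larger rate.

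The lower bound in Theorem 4 used the nonnegativity and geometric decay required by Definition 1. Without disturbances, neither is needed.

**Theorem 5 (Arbitrary Polynomial Separators).** Let Assumption 1 hold with $\delta=0$. Let $d_{\rm sep}(h)$ be the least degree of a real polynomial that is nonpositive on $\mathcal X_a^{h+1}$ and positive at every history in $\mathbb R^{nH}$ whose trajectory satisfies $|x(k)|_b\ge1$ for some $k\ge0$. Then
$$\lim_{h\to\infty}\frac{d_{\rm sep}(h)}{\ln h}=\frac1{\operatorname{arccosh}(1/\rho)}.$$

*Proof.* The certificate (18) is nonincreasing along all trajectories and is at least $\beta$ whenever $|x|_b\ge1$. Hence $\mathcal B-\eta$ is a separator, which gives the upper bound.

Conversely, let $\mathcal S$ be a separator of degree $d$. Fix $\epsilon\in(0,\rho)$, and put $m=(1+\epsilon)/(\rho-\epsilon)$. Take a burst as in (P2), with $L$ so large that the error in Lemma 3(b) is at most $\epsilon$ in $|\cdot|_b$ for histories with entries in $m\mathcal X_a$.

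Consider the history $\sum_it_i\mathbf v_i$ with one coefficient $t_i=m$ and the others in $[-1,1]$. At $k=jH+(i+1)L$, the vector $\hat x(k)$ involves only the $i$-th burst, so $|x(k)|_b\ge m(\rho-\epsilon)-\epsilon=1$. Thus $F=\mathcal S(\sum_it_i\mathbf v_i)$ is positive at such points and nonpositive on $[-1,1]^N$.

In Lemma 1 with $s=m$, every summand therefore exceeds $-F(t^0)\ge M$. This gives $NM<d^2T_d(m)M$, so $\lfloor h/L\rfloor<d^2T_d(m)$. Let $h\to\infty$ and then $\epsilon\to0$. ∎

## V. Case Study

### A. Case Study 1: Scalar System

Let $x^+=ax+bx_h+w$ with $b\ne0$ and $|a|+|b|<1$. Take $\mathcal X=\mathbb R$, $\mathcal X_a=[-r_a,r_a]$, and $\mathcal X_b=\{|x|\ge1\}$. Suppose that $0<r_a<1$ and $r_w:=\sqrt\delta/(1-|a|-|b|)<1$. Then Assumption 1 holds with $\hat\rho=\max\{r_a,r_w\}$.

Here $G_{ij}=\binom{i+j}ja^ib^j$. With $\vartheta=|b|/(1-|a|)$, the interval $\mathcal K_j$ has radius $\vartheta^{j+1}r_a+(1-\vartheta^{j+1})r_w$. Hence
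$$\rho=\max\Big\{\frac{|b|r_a+\sqrt\delta}{1-|a|},\ r_w\Big\}.$$

For $x^+=0.8x_h$ with $r_a=5/8$ and $\delta=0$, the form (4) is a certificate at $h=1$, with $P=1$, $\kappa=0.8$, and $\lambda=0.9$. However, (5) reads $h<d^2T_d(2)$. No quadratic RK-CBC of any structure therefore exists for $h\ge28$, and no quartic one exists for $h\ge1552$. Theorem 4 gives $d(h)\sim\ln h/\ln(2+\sqrt3)$.

### B. Case Study 2: Jet Engine Compressor

Under the feedback reported in [1], the compressor model has
$$f(y,v)=\big(y_1-0.05y_1^3-0.1v_2-0.15v_1^2,\ \ 0.8y_2+0.16y_1-0.08y_1^2\big),$$
where subscripts denote components. The sets are $\mathcal X=[-10,10]^2$, $\mathcal X_a=[-2,2]^2$, and $\mathcal X_b=[5,10]^2\cup[-10,-5]^2$.

The inputs $(0,50)$, $(0,62.5)$, $(0,62.5)$ move the origin through $(-5,0)$ and $(-5,-2.8)$ to $(-5,-5.04)\in\mathcal X_b$. Thus $\mathcal X_b$ is delay-accessible. By Theorem 1, any polynomial RK-CBC for this loop, if one exists, has degree $\Omega(\ln h)$.

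### C. Case Study 3: A System Beyond Power Certificates

Consider (11) with $\delta=0$, $\mathcal X=\mathbb R^3$, $\mathcal X_a=[-1/6,1/6]^3$, the maximum norm as $|\cdot|_b$, and
$$A_1=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix}.$$
Then $(A_1+zA_2)^3=0$ for every $z$. The absolute row sums of $G_{ij}A_2$, added over $i$, are $(2,2,1)$ for $j=0$, $(0,0,2)$ for $j=1$, and zero otherwise. Hence $\rho=1/3$. For $h\ge2$, each $\Gamma(k)$ has absolute row sums at most one, so (13) allows $\hat\rho=2/3$. Theorem 4 gives $d(h)\sim\ln h/\ln(3+2\sqrt2)$.

No function $V$ satisfies Proposition 1 here. Otherwise, the set $\{x:V(tx)\le\theta\text{ for all }|t|\le1\}$ would contain $\mathcal X_a$, avoid $\mathcal X_b$, and be invariant under both $A_1+A_2$ and $A_1-A_2$. This is impossible, since $(A_1+A_2)(A_1-A_2)$ doubles the second coordinate vector. By the proof of Corollary 1, the form (4) therefore fails at every delay, whereas (18) certifies all sufficiently long delays.

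## VI. Conclusion

We studied the degree of polynomial Krasovskii barrier certificates as a function of the delay. Under Assumption 1, the least degree for a linear closed loop is asymptotic to $\ln h/\operatorname{arccosh}(1/\rho)$. Logarithmic lower bounds persist for polynomial loops under the accessibility hypotheses of Theorem 1, and for arbitrary controllers under the uncertainty hypotheses of Theorem 2. Nonlinear loops can require degree at least linear in the delay. Two problems remain open: the exact constant for certificates common to a set of data-consistent models, and a characterization of the nonlinear loops for which logarithmic degree suffices.
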